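\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem*{asZ}{Assumption Z}
\newtheorem*{asC}{Assumption C}
\newtheorem*{conS}{Condition S$_1$}
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}
\numberwithin{equation}{section}
\newcommand{\one}{\mathbf 1}
\newcommand{\R}{\mathbb R}
\newcommand{\cS}{\mathcal S}
\newcommand{\cH}{\mathcal H}

\begin{document}
\title{On Quantile Treatment Effects, Preservation of Stochastic Dominance, and Sharpness of Instrumental Variable Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper derives sharp bounds on distributional treatment effects when rank similarity is relaxed to the one-way dominance condition of \citet{HX}. We first show that their bounds are not sharp, because the untreated outcomes of never-takers are informative about the treated. In a Gaussian example their interval for a counterfactual probability is almost $[0,1]$, while the identified set is almost a point. We then embed their bounding inequality in a larger family and prove that the family is complete: it delivers the sharp bounds, the whole identified set, and all testable implications. No monotonicity of selection is required, and the sharp bounds extend to continuous instruments. Finite linear programs approximate them with an explicit guarantee, although computing them is NP-hard already for a five-valued instrument. Finally, we give a consistent estimator that is also a finite-sample confidence bound.
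\end{abstract}

\section{Introduction}

This paper determines what an instrumental variable (IV) reveals about distributional treatment effects when stochastic dominance between compliance groups carries over from treated to untreated outcomes, but not necessarily back. We first express this condition through a random counterfactual mapping. From the mapping we obtain a family of bounding inequalities, and we prove that the family exhausts the content of the model. We then study how to calculate and estimate the resulting sharp bounds.

Rank similarity (RS) is a standard route to point identification of quantile treatment effects (QTE) under endogeneity; see \citet{CH} and, for its rank invariance form, \citet{VX}. It is also restrictive, and tests of it have been proposed by \citet{DS} and \citet{FL}. \citet{HX}, henceforth HX, replace RS with a one-way condition called S$_1$. Their Theorem~2.1 and Corollary~2.1 bound the distribution of the untreated outcome among the treated by a semi-infinite linear program. They prove that the bounds are valid, but do not address sharpness. We know of no other bounds under this condition.

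Our main result, Theorem~\ref{main}, strengthens their theorem to a sharp one under the same assumptions. The HX bounds omit two kinds of information. First, the counterfactual distribution function of each compliance type must be nondecreasing. Second, the mapping that links the two potential outcomes must also reproduce the untreated outcomes of never-takers. The second restriction is nonconvex, since both the mapping and the never-takers' treated outcomes are unknown. We capture it by letting the weights in the bounding inequality depend on $k-1$ further individuals drawn from the latent population. The HX inequality is a case with $k=1$, and the infimum over all our inequalities is the sharp bound. We also give conditions under which the HX bounds, or a simple envelope of them, are already sharp, and we treat continuous instruments, which HX leave for future work.

Sharp IV bounds are known under other restrictions; see \citet{BP}, \citet{MST}, \citet{Kit} and \citet{TBS}, among others. \citet{Marx} obtains sharp bounds in the latent index model, including under RS. None of these papers covers Condition S$_1$.

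The device of relaxing a nonconvex problem with independent copies is not ours. It underlies the hierarchy of \citet{SA} and the inflation technique, which \citet{NW} prove complete for causal graphs with discrete observables. It also underlies the de Finetti hierarchies for constrained bilinear problems of \citet{BBFS} and \citet{Pla}. Those completeness results concern finite alphabets or finite-dimensional state spaces. Here outcomes are continuous, and we must turn an approximate solution on a grid into a model that satisfies S$_1$ exactly. To construct the weights we use the multiplicative weights argument of \citet{FS}.

Section~\ref{sec:model} presents the model, the sharp bounds and two examples. Section~\ref{sec:calc} gives finite linear programs for the bounds and shows that no polynomial-time method can be sharp unless P${}={}$NP. Section~\ref{sec:asy} treats estimation. Proofs are collected in Appendix~\ref{sec:proofs}.

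\section{The Model and Sharp Bounds on Treatment Effects}\label{sec:model}

\subsection{Framework}

We fix a covariate value and suppress it. The potential outcomes are $Y_0$ and $Y_1$, the binary treatment is $D=h(Z,\eta)$, and $Y=Y_D$. The heterogeneity $\eta$ is unobserved, $\Pr(D=1)>0$, and the instrument takes each of the values $z_1,\dots,z_L$ with positive probability. Outcomes lie in $[0,1]$. Only their order matters, so an increasing transformation covers any compact interval and the extended real line. The data are summarized by $P=(P_{d\ell})$, where
\[
P_{d\ell}(y)=\Pr(Y\le y,\,D=d\mid Z=z_\ell).
\]

\begin{asZ}
$Z\perp(Y_d,\eta)$ for $d=0,1$.
\end{asZ}

\begin{conS}
For every bounded measurable $g$ and every $c\ge0$,
\[
E[g(\eta)\one(Y_1\le y)]\le c\ \text{ for all }y\in\R
\quad\Longrightarrow\quad
E[g(\eta)\one(Y_0\le y)]\le c\ \text{ for all }y\in\R .
\]
\end{conS}

\begin{asC}
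The observed outcome $Y$ has no atoms.
\end{asC}

Condition S$_1$ is that of HX, with their weights $dG$ written as $g\,dF_\eta$, the form in which they apply it. We do not need instrument relevance. HX also take $Y_0$ and $Y_1$ to be atomless, which their Theorem~2.1 does not use; see Remark~\ref{atoms}. Assumption C is maintained throughout.

Let $H$ be the distribution function of $Y_0$. Since
\begin{equation}\label{treated}
F_{Y_0|D}(y|1)=\frac{H(y)-\Pr(Y\le y,D=0)}{\Pr(D=1)},
\end{equation}
bounds on $QTE_\tau=Q_{Y|D}(\tau|1)-Q_{Y_0|D}(\tau|1)$ follow from bounds on $H$. Substituting $b_\ell=\Pr(Z=z_\ell)-\Pr(D=1)\gamma_{1\ell}$ for the weights $\gamma_{1\ell}$ of HX, their upper bound reads
\begin{equation}\label{HXbound}
H(y)\le \overline H(y)\equiv\inf_{b_1+\dots+b_L=1}\Big\{\sum_\ell b_\ell P_{0\ell}(y)+\max_v\sum_\ell b_\ell P_{1\ell}(v)\Big\}.
\end{equation}
Their lower bound $\underline H$ has $\sup$ and $\min$ in place of $\inf$ and $\max$.

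\subsection{Characterization of Condition S$_1$}

The compliance type is $S=(h(z_1,\eta),\dots,h(z_L,\eta))\in\cS\equiv\{0,1\}^L$. A \emph{structure} is a pair $F=(F_0,F_1)$ of curves in $\R^{\cS}$ of the form $F_{ds}(y)=\Pr(Y_d\le y,S=s)$, for some law of $(Y_0,Y_1,S)$. It generates
\[
P^F_{d\ell}=\sum_{s:\,s_\ell=d}F_{ds},\qquad H^F=\sum_sF_{0s}.
\]
For a curve $G$ on $\R$, let $K(G)$ be the closed convex hull of its range. A \emph{half-line} is a set $(-\infty,v)$ or $(-\infty,v]$, with endpoint $v\in\R$.

\begin{lemma}\label{hull}
For a structure $F$, the following are equivalent.
\begin{itemize}
\item[(a)] Condition S$_1$ holds with $\eta=S$.
\item[(b)] $F_0(y)\in K(F_1)$ for every $y$.
\item[(c)] For every $y$ there is a finitely valued random half-line $V_y$, independent of $(Y_1,S)$, such that $\Pr(Y_0\le y,S=s)=\Pr(Y_1\in V_y,S=s)$ for all $s$.
\end{itemize}
\end{lemma}
\begin{proof}See Appendix~\ref{p:hull}.\end{proof}

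We call such a structure \emph{admissible}. The half-line $V_y$ is a random version of the counterfactual mapping of \citet{VX}. The law of its endpoint plays the role of the dual variable in Lemma~3.1 of HX.

A model satisfying Assumption Z and Condition S$_1$ yields an admissible structure with $P^F=P$. Conversely, every such structure arises from a model. Take $\eta$ uniform on $[0,1]$, $S$ a step function of $\eta$, $(Y_0,Y_1)$ independent of $\eta$ given $S$, and $Z$ independent of all these. The identified set for $H$ is therefore
\[
\cH(P)=\{H^F: F\text{ admissible},\ P^F=P\}.
\]

\subsection{Sharp Bounds on Distributional Treatment Effects}

Let $\omega$ be a probability measure with finite support in $(0,1]$, and put
\[
T(H)=\int H\,d\omega,\qquad T^*=\sup_{H\in\cH(P)}T(H),
\]
with $\sup\emptyset=-\infty$. A point mass gives $T(H)=H(y)$. Equal masses on $1/n,2/n,\dots,1$ give $1-E(Y_0)$ to within $1/n$.

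Choose a grid $0=y_0<y_1<\dots<y_m=1$ containing the support of $\omega$. Let $V=(V_1,\dots,V_m)$ be half-lines with endpoints $v_j$, and let $w=(t,s)\in[0,1]\times\cS$ be a possible value of $(Y_1,S)$. Put $\theta(V,w)=\sum_j\omega(\{y_j\})\one(t\in V_j)$. Let $M(V,w)$ be the vector with components
\begin{align}
&\pm\big[s_\ell\one(t\le y_j)-P_{1\ell}(y_j)\big],\tag{M1}\\
&\pm\big[(1-s_\ell)\one(t\in V_j)-P_{0\ell}(y_j)\big],\tag{M2}\\
&\one(s=s')\big[\one(t\in V_{j'})-\one(t\in V_j)\big],\tag{M3}\\
&\pm\big[s_\ell\one(t\in V_j)-P_{1\ell}(v_j)\big],\tag{M4}
\end{align}
for both signs and all $\ell\le L$, $s'\in\cS$, $1\le j\le m$ and $j<j'\le m$.

\begin{definition}
A certificate of order $k$ and value $\gamma_0$ consists of a grid and a bounded Borel function $\kappa:([0,1]\times\cS)^{k-1}\to\R_+^{\dim M}$ such that
\begin{equation}\label{cert}
\frac1k\sum_{i=1}^k\big[\theta(V,w_i)+\kappa(w_{-i})'M(V,w_i)\big]\le\gamma_0
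\qquad\text{for all }V,w_1,\dots,w_k,
\end{equation}
where $w_{-i}$ lists $w_1,\dots,w_k$ with $w_i$ omitted.
\end{definition}

Inequality \eqref{cert} is linear in $(\gamma_0,\kappa)$ and involves no distribution other than $P$. To recover the HX bound, take $k=1$ and $\omega$ a point mass at $y_j$. Put coefficient $-b_\ell$ on the brackets in (M2) and (M4) for this $j$, where $\sum_\ell b_\ell=1$. The left side of \eqref{cert} becomes $\sum_\ell b_\ell[P_{0\ell}(y_j)+P_{1\ell}(v_j)]$, which gives \eqref{HXbound}.

\begin{theorem}\label{main}
\begin{itemize}
\item[(i)] Under Assumption Z and Condition S$_1$, every certificate of value $\gamma_0$ implies $T(F_{Y_0})\le\gamma_0$.
\item[(ii)] Under the same assumptions, the infimum of the values of all certificates equals $T^*$, and some $H\in\cH(P)$ attains it.
\item[(iii)] $\cH(P)$ is empty if and only if some certificate has negative value. A distribution function $H$ on $[0,1]$ lies outside $\cH(P)$ if and only if some certificate has negative value once the components $\pm[\one(t\in V_j)-H(y_j)]$ are appended to $M$.
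\end{itemize}
\end{theorem}
\begin{proof}See Appendix~\ref{p:main}.\end{proof}

Let $H^*(y)$ be the infimum in part (ii) when $\omega$ is a point mass at $y$. Let $F^*(y)$ be the right side of \eqref{treated} evaluated at $H^*(y)$.

\begin{corollary}\label{qte}
Under Assumption Z and Condition S$_1$, $H^*\le\overline H$, and $F^*(y)$ is the sharp upper bound on $F_{Y_0|D}(y|1)$. For $\tau\in(0,1)$, the sharp upper bound on $QTE_\tau$ is
\[
Q_{Y|D}(\tau|1)-\inf\{y\in(0,1]:F^*(y)\ge\tau\}.
\]
\end{corollary}

The last claim holds because the bound $F^*(y)$ is attained, so some compatible model has $Q_{Y_0|D}(\tau|1)\le y$ exactly when $F^*(y)\ge\tau$. Lower bounds follow by reflection. Replacing $Y_d$ by $1-Y_d$ preserves Lemma~\ref{hull}(b), so the theorem gives the sharp lower bound on $\Pr(Y_0<y)$. Its right limit in $y$ is the sharp lower bound on $H(y)$.

\begin{remark}\label{atoms}
Our model allows atoms in the unobserved parts of $Y_0$ and $Y_1$. Excluding them cannot improve any bound that is stable in the data. Given an admissible structure, let $U_d$ be the uniform rank of $Y_d$, with ties broken independently, and put $Y_d^\epsilon=(1-\epsilon)Y_d+\epsilon^2U_d$. These outcomes are strictly increasing in $U_d$, hence atomless. They form an admissible structure, since their curves trace those of $F$ with the jumps filled by segments. As $\epsilon\downarrow0$, their data converge uniformly to $P$ and their value of $T$ converges to $T(H^F)$. So an upper bound that is valid for atomless models and upper semicontinuous in $P$, as $\overline H(y)$ is, cannot lie below $T^*$.
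\end{remark}

Theorem~\ref{main} also determines the sharp bound for an arbitrary instrument. Let $Z$ be any random vector. Take successively finer finite Borel partitions that generate the Borel sets. Let $T^{*(n)}$ be the sharp bound when the instrument is the cell of the $n$th partition containing $Z$.

\begin{theorem}\label{cont}
Under Assumption Z and Condition S$_1$, the sequence $T^{*(n)}$ decreases to the sharp upper bound on $T(F_{Y_0})$ given the law of $(Y,D,Z)$, and this bound is attained.
\end{theorem}
\begin{proof}See Appendix~\ref{p:cont}.\end{proof}

\subsection{Special Cases and Illustrative Examples}

Call $P$ \emph{nested} if the functions $c_{1\ell}=P_{1,\ell+1}-P_{1\ell}$ and $c_{0\ell}=P_{0\ell}-P_{0,\ell+1}$ are nondecreasing for every $\ell<L$. This is a property of the data, implied by the monotone selection of \citet{IA}. Write $c_d=(c_{d\ell})_{\ell<L}$, $a_1=P_{11}$, $n_0=P_{0L}$ and $p_\ell=P_{1\ell}(1)$. Under monotone selection, $a_1$, $c_d$ and $n_0$ describe always-takers, compliers and never-takers.

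\begin{theorem}\label{nested}
Suppose $P$ is nested. Selection need not be monotone.
\begin{itemize}
\item[(i)] $H\in\cH(P)$ if and only if $H=P_{01}+a_0$ and
\begin{equation}\label{nestedhull}
(a_0,c_0,n_0)(y)\in K(a_1,c_1,n_1)\quad\text{for all }y,
\end{equation}
for some sub-distribution functions $a_0$ and $n_1$ on $[0,1]$ with masses $p_1$ and $1-p_L$.
\item[(ii)] If $p_L=1$ and $\cH(P)\ne\emptyset$, then $\cH(P)$ consists of the distribution functions $H$ on $[0,1]$ with $\underline H\le H\le\overline H$ and $H-P_{01}$ nondecreasing. Its largest element is
\[
P_{01}(y)+\inf_{y'\ge y}\{\overline H(y')-P_{01}(y')\},\qquad y\in[0,1].
\]
\item[(iii)] Suppose $L=2$, $c_0$ and $c_1$ are strictly increasing on $[0,1]$, and $n_0\circ c_0^{-1}$ is concave or convex. Then $\overline H\in\cH(P)$.
\end{itemize}
\end{theorem}
\begin{proof}See Appendix~\ref{p:nested}.\end{proof}

The proof shows that the HX bounds amount to \eqref{nestedhull} at a single $y$, with the last coordinate deleted. By part (iii), the deletion costs nothing for the upper bound when the instrument is binary and the untreated outcomes of never-takers and compliers have a monotone likelihood ratio. The examples below show what can happen otherwise.

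In both examples $L=2$, selection is monotone, and $Y_0=Y_1$, so even RS holds. Complier outcomes are $N(0,1)$, with distribution function $\Phi$. Never-taker outcomes are $N(0,\sigma^2)$. Let $A_d$ and $N_d$ be $a_d$ and $n_d$ normalized to mass one. By \eqref{treated}, $F_{Y_0|D}(y|1)$ is an affine function of $A_0(y)$, with slope equal to the share of always-takers among the treated. By \eqref{nestedhull} and Lemma~\ref{hull}, any compatible $A_0$ comes with nonincreasing functions $\varphi_y(t)=\Pr(t\in V_y)$ on $[-\infty,\infty]$ such that
\begin{equation}\label{ex}
\int\varphi_y\,d\Phi=\Phi(y),\qquad\int\varphi_y\,dN_1=\Phi(y/\sigma),\qquad A_0(y)=\int\varphi_y\,dA_1 .
\end{equation}
The HX interval for $A_0(y)$ is the range of the last integral over nonincreasing $[0,1]$-valued functions that satisfy the first equation only.

\begin{example}[Strict improvement]
Let $A_1$ be $N(1,1)$ and take any $\sigma<1$. Since $dA_1/d\Phi$ is strictly increasing, $\int\varphi_y\,dA_1\le\Phi(y)$, with equality exactly when $\varphi_y$ is constant on $\R$. The HX upper bound is thus $\Phi(y)$. Now $\varphi_x(-\infty)\ge\Phi(x)$ for every $x$, so $\Phi(x/\sigma)\ge N_1(\{-\infty\})\Phi(x)$. Letting $x\to-\infty$ gives $N_1(\{-\infty\})=0$, and likewise $N_1(\{\infty\})=0$. A constant $\varphi_y$ then forces $\Phi(y/\sigma)=\Phi(y)$. Since the sharp bound is attained, it lies strictly below the HX bound at every $y\ne0$.
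\end{example}

\begin{example}[From almost no information to almost point identification]
Let $A_1$ be $N(0,\sigma_A^2)$ with $\sigma_A<1$. For $v>0$, the function $\one(\cdot\le v)/(2\Phi(v))$ shows that the HX interval for $A_0(0)$ contains $\Phi(v/\sigma_A)/(2\Phi(v))$. The interval is symmetric about $1/2$ and does not depend on $\sigma$. Taking $v=\sqrt{\sigma_A}$ shows that it tends to $[0,1]$ as $\sigma_A\to0$.

Now use all of \eqref{ex}. Fix $x>0$, and put $\epsilon_1=\Phi(x)-1/2$ and $\epsilon_2=2\Phi(-x/\sigma)$. Since $\int(\varphi_x-\varphi_{-x})\,dN_1=1-\epsilon_2$, some $t$ has $\varphi_x(t)\ge1-\epsilon_2$ and $\varphi_{-x}(t)\le\epsilon_2$. The second inequality gives $1/2-\epsilon_1\le\Phi(t)+\epsilon_2$. The first then gives $\int_{-\infty}^0(1-\varphi_x)\,d\Phi\le\epsilon_1+2\epsilon_2$, so $\int_0^\infty\varphi_x\,d\Phi\le2(\epsilon_1+\epsilon_2)$. Using $dA_1/d\Phi\le1/\sigma_A$ and $A_0(0)\le A_0(x)$, and arguing symmetrically at $-x$, we obtain
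\[
|A_0(0)-1/2|\le2(\epsilon_1+\epsilon_2)/\sigma_A .
\]
With $x=\sqrt\sigma$, the right side vanishes as $\sigma\to0$. For instance, let $\sigma_A=0.05$ and $\sigma=10^{-4}$, and take $v=0.12$ and $x=4\sigma$. The HX interval contains $[0.1,0.9]$, while the identified set lies in $[0.49,0.51]$.
\end{example}

\section{Calculation of the Sharp Bounds}\label{sec:calc}

\subsection{Finite Linear Programs}

The grid divides $[0,1]$ into the cells $[0,y_1],(y_1,y_2],\dots,(y_{m-1},1]$. Its \emph{mesh} is $\max_j\sum_{d,\ell}[P_{d\ell}(y_j)-P_{d\ell}(y_{j-1})]$. The \emph{profile} of $w=(t,s)$ is $u=(c,s)$, where $c$ indexes the cell containing $t$. A \emph{cut} is a set of profiles that, for some \emph{boundary cell}, contains all profiles in lower cells and none in higher cells.

For a list of cuts $A=(A_1,\dots,A_m)$ and $r\ge0$, define $\theta(A,u)$ and $M^r(A,u)$ as follows. In $\theta$ and $M$, replace $\one(t\le y_j)$ by $\one(c\le j)$ and $\one(t\in V_j)$ by $\one(u\in A_j)$. Delete (M4), and add $r$ to every component of (M1) and (M2). The slack $r$ will absorb sampling error in Section~\ref{sec:asy}. Consider the finite linear program
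\begin{align*}
B_k(P,r)=\inf_{\gamma_0,\kappa}\ \gamma_0\quad\text{s.t.}\quad
\frac1k\sum_{i=1}^k\big[\theta(A,u_i)+\kappa(u_{-i})'M^r(A,u_i)\big]\le\gamma_0\quad\forall A,u_1,\dots,u_k,
\end{align*}
where $\kappa\ge0$ is symmetric in its $k-1$ arguments. Define also
\[
T^*_\epsilon=\sup\{T(H^F):F\text{ admissible},\ \|P^F-P\|_\infty\le\epsilon\},
\]
where the norm is the supremum over $d$, $\ell$ and $y$.

\begin{theorem}\label{lp}
Let $\delta\in(0,1]$ and $\rho=\delta^2/(6L2^L)$. If the mesh and $r$ are at most $\rho$, then
\begin{equation}\label{rate}
T^*\le B_k(P,r)\le\max\{T^*_{4\delta}+2\delta,\,-1\}+\frac5\rho\sqrt{\frac{m(2^L+\log m)}{2k}} .
\end{equation}
For every grid and every $r\ge0$, each feasible point of the program defines a certificate, so the first inequality always holds. Moreover, $T^*_\epsilon\downarrow T^*$ as $\epsilon\downarrow0$.
\end{theorem}
\begin{proof}See Appendix~\ref{p:lp}.\end{proof}

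A grid with $m\le\lceil L/\rho\rceil+|\operatorname{supp}\omega|$ suffices. For fixed $L$ and $\omega$, the last term is then at most $\delta$ for some $k=O(\delta^{-8}\log(2/\delta))$. We have not optimized this exponent. In a correctly specified model, the computed bound is then matched to within $3\delta$ by models that satisfy S$_1$ exactly and fit the data to within $4\delta$.

\subsection{The Cost of Sharpness}

The size of these programs grows quickly with $k$ and $m$. In contrast, for piecewise linear $P$ the HX bound is a linear program of polynomial size. Unless P${}={}$NP, no procedure of that complexity is always close to sharp.

\begin{theorem}\label{hard}
Fix $L=5$ and a rational $\delta\in(0,1/4)$. Suppose we are given a rational $y^*$ and nested, piecewise linear data $P$ with rational knots and values, with the promise that $\cH(P)\ne\emptyset$. It is NP-hard to distinguish whether the identified set for $F_{Y_0|D}(y^*|1)$ has diameter at most $\delta$ or at least $1-3\delta$.
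\end{theorem}
\begin{proof}See Appendix~\ref{p:hard}.\end{proof}

We do not know whether the problem is hard for $L\le4$.

\section{Sampling Properties}\label{sec:asy}

Consider an i.i.d.\ sample of size $n$ from $(Y,D,Z)$, either without covariates or within one value of a discrete covariate. Let $n_\ell$ count the observations with $Z=z_\ell$, and let $\hat P$ be the empirical version of $P$. For $\alpha\in(0,1)$, set
\[
r=\sqrt{\frac{\log(4L/\alpha)}{2\min_\ell n_\ell}},\qquad\rho=8Lr,\qquad\delta=\sqrt{6L2^L\rho}.
\]
Choose a grid on which $\sum_{d,\ell}\hat P_{d\ell}$ gives each open cell mass at most $\rho/2$. Choose $k$ so that the last term of \eqref{rate} is at most $\delta$. Put $\hat B=B_k(\hat P,r)$. If some $n_\ell=0$, put $\hat B=1$ and $\delta=\infty$.

\begin{theorem}\label{stat}
Suppose Assumption Z and Condition S$_1$ hold. With probability at least $1-\alpha$, simultaneously for all $\omega$, we have $T^*\le\hat B$ and, if $\delta\le1$, also $\hat B\le T^*_{4\delta}+3\delta$. If $\alpha=\alpha_n\to0$ and $\log(1/\alpha_n)=o(n)$, then $\hat B\overset{p}{\to}T^*$ for each $\omega$.
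\end{theorem}
\begin{proof}See Appendix~\ref{p:stat}.\end{proof}

The result needs no interiority condition such as Assumption D of HX. Unlike HX, we do not derive a limiting distribution.

\appendix
\section{Proofs}\label{sec:proofs}

\subsection{Proof of Lemma~\ref{hull}}\label{p:hull}

Since $F_1(v)=0$ for $v<0$, statement (a) says that $\sup_yg'F_0(y)\le\sup_vg'F_1(v)$ for all $g\in\R^{\cS}$. By the separating hyperplane theorem, this is (b). The closure of the range of $F_1$ is the compact set of vectors $(\Pr(Y_1\in V,S=s))_s$, with $V$ a half-line. Its convex hull is compact and so equals $K(F_1)$. Hence (b) is equivalent to (c).\qed

\subsection{Two Auxiliary Lemmas}

\begin{lemma}\label{compact}
Let $F^n$ be admissible with $\|P^{F^n}-P\|_\infty\to0$. Then a subsequence converges weakly. Every such limit $F$ is admissible, has $P^F=P$, and satisfies $T(H^F)\ge\limsup T(H^{F^n})$ along the subsequence. Consequently $T^*_\epsilon\downarrow T^*$. If $\cH(P)\ne\emptyset$ then $T^*$ is attained, and otherwise $T^*_\epsilon=-\infty$ for small $\epsilon$.
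\end{lemma}

\begin{proof}
The coordinates are bounded measures on $[0,1]$, so a subsequence converges weakly to a structure $F$, and $P^F=P$. The claim on $T$ follows from the portmanteau theorem.

For $s\ne0$, the measure $F_{1s}$ is dominated by some $P_{1\ell}$. It is therefore atomless, and $F^n_{1s}\to F_{1s}$ uniformly. Let $v_n\to v$ in $[-1,1]$. For $s=0$, every limit point of $F^n_{1s}(v_n)$ lies in $[F_{1s}(v-),F_{1s}(v)]$. Only this coordinate can jump, so every limit point of $F_1^n(v_n)$ lies on the segment from $F_1(v-)$ to $F_1(v)$. Hence $\limsup_n\sup_vg'F_1^n(v)\le\sup_vg'F_1(v)$ for each $g$. At continuity points $y$ of $F_0$, it follows that $g'F_0(y)=\lim g'F^n_0(y)\le\sup_vg'F_1(v)$. Right-continuity extends this to all $y$, so $F$ is admissible. The remaining claims follow by applying this to maximizing sequences.
\end{proof}

\begin{lemma}\label{repair}
Let $\delta,\rho,r$ and the grid be as in Theorem~\ref{lp}. Let $u=(c,s)$ be a random profile and $A$ an independent random list of cuts. Suppose every component of $E\,M^r(A,u)$ is at least $-\rho$. Then some admissible $F$ satisfies
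\[
\|P^F-P\|_\infty\le4\delta,\qquad|H^F(y_j)-\Pr(u\in A_j)|\le2\delta\quad(1\le j<m).
\]
In particular, $E\,\theta(A,u)\le T^*_{4\delta}+2\delta$.
\end{lemma}

\begin{proof}
By (M1) and (M2), for all $j$ and $\ell$,
\begin{equation}\label{fit}
|\Pr(c\le j,s_\ell=1)-P_{1\ell}(y_j)|\le2\rho,\qquad|\Pr(u\in A_j,s_\ell=0)-P_{0\ell}(y_j)|\le2\rho .
\end{equation}
Differencing the first bound and summing over $\ell$ gives $\Pr(c=j,s\ne0)\le\rho+4L\rho\le5L\rho$.

\emph{Step 1: from cuts to half-lines.} Let $t=y_c$ if $s\ne0$, and $t=(y_{c-1}+y_c)/2$ if $s=0$. Let $G(v)=(\Pr(t\le v,s=s'))_{s'\in\cS}$. For each cut, fix a boundary cell and remove the profiles in that cell with $s\ne0$. Write $A_j^-$ for what remains of $A_j$. It is a set of the form $\{t\le v\}$. By independence,
\[
f_j\equiv(\Pr(u\in A^-_j,s=s'))_{s'\in\cS}\in K(G),\qquad\Pr(u\in A_j\setminus A_j^-)\le5L\rho .
\]
Put $f_0=0$ and redefine $f_m=G(1)$. Every point of $K(G)$ lies between these two coordinatewise. Together with (M3), this gives
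\begin{equation}\label{almost}
\text{every entry of }f_{j'}-f_j\text{ is at least }-6L\rho=-\delta^22^{-L}\qquad(0\le j<j'\le m).
\end{equation}
By \eqref{fit}, the entries of $f_j$ with $s'_\ell=0$ sum to within $2\rho+5L\rho$ of $P_{0\ell}(y_j)$ for $0\le j\le m$. For $j=m$ this uses $P_{0\ell}(1)=1-P_{1\ell}(1)$.

\emph{Step 2: restoring monotonicity.} Let $|f|$ denote the sum of the entries of $f$. Select the index $0$. Having selected $j<m$, select the first $j'>j$ with $|f_{j'}|\ge|f_j|+\delta$, or $m$ if there is none. Let $j^\circ$ be the last selected index not exceeding $j$. By \eqref{almost}, the entries of $f_j-f_{j^\circ}$ sum to a number in $[-\delta^2,\delta]$. Their sum over any subset of $\cS$ lies in $[-\delta^2,\delta+\delta^2]$.

Define the linear map $Rf=(1-\delta)f+\delta2^{-L}|f|(1,\dots,1)'$. It preserves $|f|$, and on $K(G)$ it changes the sum over any subset by at most $\delta$. For consecutive selected indices $j<j'$ we have $Rf_{j'}\ge Rf_j$. For $j'<m$ this follows from \eqref{almost} and the selection rule, and for $j'=m$ from $f_m\ge f_j$.

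Set $F_1=RG$. Set $F_0(y)=Rf_{j^\circ}$ on $[y_j,y_{j+1})$, $F_0(y)=0$ for $y<0$, and $F_0(y)=Rf_m$ for $y\ge1$. Both curves are nondecreasing and right-continuous and end at the same probability vector, so $F$ is a structure. It is admissible because $R$ maps $K(G)$ into $K(RG)$.

The error in $P^F_{1\ell}$ is at most $\delta+2\rho+\rho$. The error in $P^F_{0\ell}$ is at most $\delta+2\delta+(2\rho+5L\rho)+\rho$. Both are at most $4\delta$, since $8L\rho\le\delta$. The error in $H^F(y_j)$ is at most $\delta+5L\rho\le2\delta$. The last claim follows because also $H^F(y_m)=1\ge\Pr(u\in A_m)$.
\end{proof}

\subsection{Proof of Theorem~\ref{main}}\label{p:main}

(i) Let $W_1,\dots,W_k$ be independent copies of $(Y_1,S)$. Independently of them, draw $V=(V_{y_1},\dots,V_{y_m})$ with the marginal laws given by Lemma~\ref{hull}(c). Then $E\,\theta(V,W_i)=T(F_{Y_0})$. Components (M1), (M2) and (M4) of $M(V,W_i)$ have mean zero, and (M3) has mean $F_{0s'}(y_{j'})-F_{0s'}(y_j)\ge0$. Since $\kappa(W_{-i})\ge0$ is independent of $(V,W_i)$, taking expectations in \eqref{cert} gives the claim.

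Parts (ii) and (iii) use Theorem~\ref{lp}, whose proof relies on part (i) only.

(ii) Choose $\delta$ small, then a grid of mesh at most $\rho$, then $k$ large. By Theorem~\ref{lp} with $r=0$, there are certificates with values arbitrarily close to $T^*$. By (i), none has a smaller value. Lemma~\ref{compact} gives attainment.

(iii) If $H\in\cH(P)$, the appended components have mean zero in a model generating $H$. The argument for (i) then gives $\gamma_0\ge T(H)\ge0$, with or without these components. If $\cH(P)=\emptyset$, then $T^*_{4\delta}=-\infty$ for small $\delta$, and the right side of \eqref{rate} is negative for large $k$.

Finally, let $H\notin\cH(P)$. There are $\delta\in(0,1]$ and finitely many rationals in $(0,1)$ such that no admissible $F$ has both $\|P^F-P\|_\infty\le4\delta$ and $|H^F-H|\le4\delta$ at those rationals. Otherwise there would be admissible $F^n$ with $P^{F^n}\to P$ uniformly and $H^{F^n}\to H$ weakly, and Lemma~\ref{compact} would give $H\in\cH(P)$. Take a grid of mesh at most $\rho$ containing these rationals, and append $\pm[\one(u\in A_j)-H(y_j)]$ to $M^0$. By Lemma~\ref{repair} and $2\delta+\rho\le4\delta$, for any independent $A$ and $u$ some component of the enlarged vector has mean below $-\rho$. The proof of Theorem~\ref{lp} therefore applies to the enlarged vector with $\bar T=-1$. For large $k$ it yields a certificate of negative value.\qed

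\subsection{Proof of Theorem~\ref{cont}}\label{p:cont}

Discard cells of probability zero. Given a model and a partition, append to $\eta$ an independent draw $Z^C$ from the law of $Z$ given $Z\in C$, for each cell $C$. Let the treatment in cell $C$ be $h(Z^C,\eta)$. Appending independent noise to $\eta$ preserves S$_1$, as one sees by averaging $g$ over the noise. We obtain a model for the coarser instrument with the same $H$. Hence $T^{*(n)}$ is a valid bound, and by the same argument it is nonincreasing in $n$.

Conversely, let $\mathcal C$ be the countable set of cells of all the partitions. For each $n$, take a structure attaining $T^{*(n)}$. Extend its type vector to the cells of earlier partitions by the randomization above, and by zeros to the remaining cells. This gives a law of $(Y_0,Y_1,\eta)$ on the compact metric space $[0,1]^2\times\{0,1\}^{\mathcal C}$. Pass to a weak limit along a subsequence.

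Apply Lemma~\ref{compact} to each finite set of cells. The limit reproduces $\Pr(Y\le y,D=d\mid Z\in C)$ for all $C\in\mathcal C$, and it has $T(F_{Y_0})\ge\lim T^{*(n)}$. It also satisfies
\[
\sup_yE[g(\eta)\one(Y_0\le y)]\le\sup_yE[g(\eta)\one(Y_1\le y)]
\]
whenever $g$ depends on finitely many coordinates. Both sides are $L^1$-continuous in $g$, so S$_1$ holds.

Take $Z$ independent of $(Y_0,Y_1,\eta)$. Let $q_n(z,\eta)$ be the coordinate of $\eta$ for the cell of the $n$th partition containing $z$. A subsequence of $q_n$ converges weakly, in $L^2$ of the law of $(Z,\eta)$, to a Borel function $q$ with values in $[0,1]$. For each $C\in\mathcal C$ and all large $n$, the expectation $E[\one(Z\in C)q_n(Z,\eta)\one(Y_1\le y)]$ equals the observed $\Pr(Z\in C,Y\le y,D=1)$. The analogous identity holds for $1-q_n$, $Y_0$ and $D=0$. Both pass to the limit $q$.

Append an independent uniform $\xi$ to $\eta$ and set $D=\one(\xi\le q(Z,\eta))$. This model satisfies Z and S$_1$. It reproduces the law of $(Y,D,Z)$ because $\mathcal C$ generates the Borel sets.\qed

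\subsection{Proof of Theorem~\ref{nested}}\label{p:nested}

(i) If \eqref{nestedhull} holds, the curves $(a_d,c_d,n_d)$ form an admissible structure on the $L+1$ monotone types, and it generates $P$ and $H$. Conversely, let $F$ be admissible with $P^F=P$. The linear map
\[
f\mapsto\Big(\sum_ss_1f_s,\ \Big(\sum_s(s_{\ell+1}-s_\ell)f_s\Big)_{\ell<L},\ \sum_s(1-s_L)f_s\Big)
\]
sends $F_d$ to $(a_d,c_d,n_d)$, where $a_0=\sum_ss_1F_{0s}$ and $n_1=\sum_s(1-s_L)F_{1s}$. These have the required masses, and linear maps preserve inclusion in the convex hull.

(ii) Write $P_d=(P_{d\ell})_\ell$. Since $K(P_1)$ is compact and convex, the minimax theorem applied to \eqref{HXbound} gives $\overline H(y)=\max\{x:x(1,\dots,1)'-P_0(y)\in K(P_1)\}$. Differencing the coordinates,
\begin{equation}\label{slice}
\bar a(y)\equiv\overline H(y)-P_{01}(y)=\max\{a:(a,c_0(y))\in K(a_1,c_1)\},
\end{equation}
and $\underline H(y)-P_{01}(y)$ is the corresponding minimum. This step does not use $p_L=1$. If $p_L=1$, then $n_0=n_1=0$, and the first claim follows from (i) and convexity.

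The function $\bar a$ is upper semicontinuous, because $K(a_1,c_1)$ is compact and $c_0$ is continuous. Hence $a^*(y)=\inf_{y'\ge y}\bar a(y')$ equals $\inf_{y'>y}\bar a(y')$. It is therefore nondecreasing and right-continuous, and $a^*(1)=p_1$. Every feasible $a_0$ satisfies $a_0\le a^*\le\bar a$ on $[0,1]$. So $a^*$ is feasible and is the largest feasible function.

(iii) Rescale the two outcomes separately so that $c_0$ and $c_1$ are linear on $[0,1]$. By \eqref{slice}, $\bar a$ is the least concave majorant of $a_1$, which is a continuous sub-distribution function. The set $\{\bar a>a_1\}$ is a disjoint union of open intervals $(\alpha,\beta)$, on each of which $\bar a$ is affine. Obtain $n_1$ from $n_0$ by moving the mass of each such interval to $\alpha$ if $n_0$ is concave, and to $\beta$ if it is convex.

If $\bar a(y)=a_1(y)$, then $n_1(y-)\le n_0(y)\le n_1(y)$, so \eqref{nestedhull} holds at $y$ with $a_0=\bar a$. In particular it holds at $\alpha$ and $\beta$. In the concave case $K(a_1,c_1,n_1)$ also contains $(a_1(\alpha),c_1(\alpha),n_0(\beta))$. In the convex case it contains $(a_1(\beta),c_1(\beta),n_0(\alpha))$. In either case, the triangle spanned by these three points contains $(\bar a,c_0,n_0)(y)$ for all $y\in(\alpha,\beta)$. Now apply (i).\qed

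\subsection{Proof of Theorem~\ref{lp}}\label{p:lp}

\emph{Step 1: feasible points are certificates.} Let $(\gamma_0,\kappa)$ be feasible. Since $\kappa\ge0$, it remains feasible with $r=0$. Regard $\kappa$ as a function of $w_{-i}$ through the profiles, with zero weight on (M4). Fix $V$ and $w_1,\dots,w_k$. The left side of \eqref{cert} is affine in the indicators $\one(t_i\in V_j)$. By symmetry of $\kappa$, indices $i$ with the same profile have the same coefficients.

For each $j$, choose a cell such that $V_j$ contains all lower cells and misses all higher ones. Form a random cut $A_j$ with this boundary cell. Include each profile occurring in that cell with probability equal to the fraction of the $w_i$ with that profile for which $t_i\in V_j$. The left side of \eqref{cert} equals the expectation of the left side of the finite constraint, so it is at most $\gamma_0$. Theorem~\ref{main}(i) now gives $T^*\le B_k(P,r)$.

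\emph{Step 2: weights for a given law of the cuts.} Put $\bar T=\max\{T^*_{4\delta}+2\delta,-1\}$. Let $\mathcal A$ be the set of lists of cuts. There are at most $m2^{2^L}$ cuts, so $\log|\mathcal A|\le m(2^L+\log m)$. Fix a law $\lambda$ on $\mathcal A$, and let $\mu$ range over laws of profiles. By the minimax theorem,
\[
\min_{\kappa\ge0,\ \|\kappa\|_1\le2/\rho}\ \max_uE_\lambda[\theta+\kappa'M^r](A,u)
=\max_\mu\Big\{E_{\lambda\otimes\mu}\theta-\frac2\rho\big\|(E_{\lambda\otimes\mu}M^r)^-\big\|_\infty\Big\}.
\]
If some component of $E\,M^r$ is below $-\rho$, the expression in braces is at most $-1$. Otherwise it is at most $T^*_{4\delta}+2\delta$, by Lemma~\ref{repair}. So there is $\kappa_\lambda\ge0$ with $\|\kappa_\lambda\|_1\le2/\rho$ and $E_\lambda[\theta+\kappa_\lambda'M^r](A,u)\le\bar T$ for every $u$.

\emph{Step 3: weights for all cuts.} Let $a>0$. Given $u_1,\dots,u_k$, define recursively
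\[
\lambda_i(A)\propto\exp\Big(a\sum_{i'<i}\psi_{i'}(A)\Big),\qquad\psi_i(A)=\theta(A,u_i)+\kappa_{\lambda_i}'M^r(A,u_i).
\]
Then $\kappa_{\lambda_i}$ depends on $u_1,\dots,u_{i-1}$ only. As $A$ varies, $\theta$ varies by at most $1$ and each component of $M^r$ by at most $2$. So $\psi_i$ varies by at most $5/\rho$. Hoeffding's lemma and Step 2 give $\log E_{\lambda_i}e^{a\psi_i}\le a\bar T+a^2(5/\rho)^2/8$. The sum of the left sides over $i$ telescopes to $\log\big(|\mathcal A|^{-1}\sum_Ae^{a\sum_i\psi_i(A)}\big)$. Hence, for every $A$,
\[
\frac1k\sum_i\psi_i(A)\le\bar T+\frac{\log|\mathcal A|}{ak}+\frac{a(5/\rho)^2}{8}
=\bar T+\frac5\rho\sqrt{\frac{\log|\mathcal A|}{2k}},
\]
where the equality holds at the minimizing $a$, which does not depend on the profiles.

Average this inequality over all orderings of $u_1,\dots,u_k$. The weight on $M^r(A,u_i)$ becomes the average of $\kappa_\lambda$ over a uniformly chosen position and a uniformly chosen ordered list of predecessors from $u_{-i}$. This is one symmetric nonnegative function of $u_{-i}$, the same for every $i$. We have found a feasible point, which proves \eqref{rate}. The convergence of $T^*_\epsilon$ is in Lemma~\ref{compact}.\qed

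\subsection{Proof of Theorem~\ref{hard}}\label{p:hard}

It is NP-complete to decide whether a finite set can be two-colored so that no member of a given family of subsets is monochromatic \citep[problem SP4]{GJ}. Write one positive and one negative clause for each subset. Satisfiability is thus NP-hard for formulas whose clauses are each entirely positive or entirely negative. Take such a formula, with $q$ variables and $J$ nonempty clauses. For convenience, outcomes lie in $[0,2]$.

\emph{Step 1: the data.} Put
\[
b=\frac1{16(q+1)},\quad\epsilon=\frac{\delta}{4J+8},\quad\chi=\delta\epsilon,\quad y^*=1-\frac\chi4,\quad x_j=2(j+1)\epsilon\quad(0\le j\le J).
\]
Variable $i$ has the window $[\tau_i-b/2,\tau_i+b/2]$, where $\tau_i=1/4+8bi$. Give its occurrences in the formula distinct rational \emph{times}, equally spaced in $(\tau_i-b/2,\tau_i)$ for positive occurrences and in $(\tau_i,\tau_i+b/2)$ for negative ones.

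Let $g_j=(1,j,j^2)$ for $0\le j\le J$. Let $e_1:\R\to\R^3$ be continuous and piecewise linear, with the following knots. It vanishes outside $(0,1)$. It equals $g_j$ at the times of clause $j\ge1$. It equals $g_0$ at $1/4$, at $3/4$, and midway between consecutive times. Let $(e_0,N_0)$ be constant outside $(0,1)$ and interpolate linearly the values
\[
\begin{array}{c|ccccc}
y&0&x_0&x_j\ (1\le j\le J)&y^*&1\\\hline
e_0(y)&0&e_1(x_0)&\epsilon g_j&\chi g_0&0\\
N_0(y)&0&0&x_j\pm\epsilon b&1-\chi b&1
\end{array}
\]
where the sign is that of clause $j$. Then $N_0$ is a distribution function.

Let $C$ be the uniform distribution function on $[0,1]$, and let $1/\nu$ be the largest absolute slope of any coordinate of $e_0$ or $e_1$. Under treatment status $d$, the four complier groups have distribution functions $C$ and $C+\nu e_{d,i}$, $i=1,2,3$. Never-takers have untreated distribution $N_0$. Always-takers have treated distribution $A_1$, uniform on $[y^*,1]$. Always-takers have mass $1-\delta$, and each other group has mass $\delta/5$. These data are nested and computable in polynomial time.

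Apply Theorem~\ref{nested}(i) and an invertible linear change of coordinates. An untreated distribution $A_0$ for always-takers is compatible with the data exactly when, for some distribution $N_1$ on $[0,2]$,
\begin{equation}\label{gadget}
(A_0,C,e_0,N_0)(y)\in K(A_1,C,e_1,N_1)\quad\text{for all }y.
\end{equation}
The diameter in the theorem is that of the set of compatible values $A_0(y^*)$, multiplied by $(1-\delta)/\Pr(D=1)\in[1-\delta,1]$.

\emph{Step 2: if the formula is unsatisfiable, then $A_0(y^*)\ge1-\delta$.} Let \eqref{gadget} hold. Represent it by random half-lines $V_y$ as in Lemma~\ref{hull}, and put $\varphi_y(t)=\Pr(t\in V_y)$ and $\zeta=N_1([1,2])$. At $y=x_0$ we have $\varphi_y(0)\ge x_0>0$ and $\int\varphi_y\,dN_1=0$, so $N_1(\{0\})=0$.

Now take $y=x_j$ with $j\ge1$, and let $v$ be the endpoint of $V_y$. The linear form with coefficients $(j^2,-2j,1)$ takes the value $(i-j)^2$ at $g_i$. It is nonnegative along $e_1$ and vanishes at $E\,e_1(v)=\epsilon g_j$. Hence $v$ is almost surely a time of clause $j$ or lies outside $(0,1)$. By the first coordinate of $e_1$, the former has probability $\epsilon$. We also have
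\[
E[N_1(V_y)-C(v)]=\pm\epsilon b,
\]
where the integrand is zero for $v\le0$ and lies in $[-\zeta,0]$ for $v\ge1$.

Suppose $\zeta\le\epsilon b$. Then each positive clause has a time $t$ with $N_1(t)\ge t+b$, and each negative clause has a time $t'$ with $N_1(t'-)\le t'$. No variable has times of both kinds, because then $t<t'<t+b$ and $N_1(t'-)\ge N_1(t)>t'$. Setting true exactly the variables with a time of the first kind satisfies the formula, a contradiction. So $\zeta>\epsilon b$. At $y^*$,
\[
\chi b=\int(1-\varphi_{y^*})\,dN_1\ge\zeta\,(1-\varphi_{y^*}(1)).
\]
It follows that $A_0(y^*)\ge\varphi_{y^*}(1)\ge1-\chi/\epsilon=1-\delta$.

\emph{Step 3: compatible models.} Given a truth assignment and $\zeta\in(0,b]$, define a continuous distribution function $N_1$ as follows. It is $0$ on $[0,1/4]$. On the window of a variable, $N_1(t)=t+b$ if the variable is true and $N_1(t)=t-b$ if it is false. It is $1-\zeta$ on $[3/4,1]$ and $1$ at $2$, and it is linear in between.

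We take $A_0$ linear between the knots in the table. By convexity it suffices to check \eqref{gadget} at these knots, which we do by giving a law for the endpoint $v$. At $y\in\{0,x_0,1\}$, take $v=y$. At $y=x_j$, let $v$ be a time $t$ of clause $j$ with probability $\epsilon$, a point $v_j\in[1,2]$ with probability $\pi_j=x_j-\epsilon t$, and $0$ otherwise. This matches $C$ and $e_0$, gives $A_0(x_j)=\pi_j$, and gives
\[
E\,N_1(v)=x_j+\epsilon(N_1(t)-t)-\pi_j(1-N_1(v_j)).
\]
The $\pi_j$ increase with $j$ and lie in $[2\epsilon,\delta/2]$. If the assignment satisfies clause $j$, we match $N_0(x_j)$ by taking $v_j=2$ and $t$ the time of a satisfied literal.

For any formula, set all variables true and $\zeta=b$. For a negative clause, choose $v_j$ with $1-N_1(v_j)=2\epsilon b/\pi_j\le b$, which matches $N_0(x_j)$. At $y^*$, let $v=3/4$ with probability $\chi$ and $v=2$ otherwise. This matches the table and gives $A_0(y^*)=1-\chi\ge1-\delta$. In particular, the promise $\cH(P)\ne\emptyset$ holds.

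If the formula is satisfiable, we may instead use a satisfying assignment and $\zeta=\chi b/(1-\delta+\delta\chi)\le b$. At $y^*$, let $v$ equal $y^*$, $3/4$ and $2$ with probabilities $1-\delta$, $\delta\chi$ and $\delta(1-\chi)$. Since $e_1(y^*)=\chi g_0$, this matches the table and gives $A_0(y^*)=\delta(1-\chi)\in[\delta/2,\delta]$. In both constructions $A_0$ is nondecreasing.

The diameter is therefore at least $(1-\delta)(1-2\delta)\ge1-3\delta$ for satisfiable formulas, and at most $\delta$ for the others.\qed

\subsection{Proof of Theorem~\ref{stat}}\label{p:stat}

By \citet{Mas}, the empirical distribution function of $N$ i.i.d.\ draws deviates from the true one by more than $r$ in supremum norm with probability at most $2e^{-2Nr^2}$. Condition on the instruments. For each $(d,\ell)$, apply this bound within the subsample $Z=z_\ell$ to the variable equal to $Y$ if $D=d$ and to $2$ otherwise. With probability at least $1-\alpha$, we get $\|\hat P-P\|_\infty\le r$.

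On this event, the mesh under $P$ is at most $\rho/2+4Lr=\rho$. Moreover, $M^r$ computed from $\hat P$ lies componentwise between $M^0$ and $M^{2r}$ computed from $P$. Since $\kappa\ge0$, we obtain $B_k(P,0)\le\hat B\le B_k(P,2r)$. As $2r\le\rho$ and $T^*_{4\delta}\ge0$, Theorem~\ref{lp} gives both inequalities. Under the conditions on $\alpha_n$, we have $\delta\to0$ in probability, and consistency follows from $T^*_\epsilon\downarrow T^*$.\qed

\begin{thebibliography}{99}
\small
\bibitem[Balke and Pearl(1997)]{BP} Balke, A. and J. Pearl (1997): ``Bounds on treatment effects from studies with imperfect compliance,'' \emph{Journal of the American Statistical Association}, 92, 1171--1176.
\bibitem[Berta et~al.(2022)]{BBFS} Berta, M., F. Borderi, O. Fawzi, and V. B. Scholz (2022): ``Semidefinite programming hierarchies for constrained bilinear optimization,'' \emph{Mathematical Programming}, 194, 781--829.
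\bibitem[Chernozhukov and Hansen(2005)]{CH} Chernozhukov, V. and C. Hansen (2005): ``An IV model of quantile treatment effects,'' \emph{Econometrica}, 73, 245--261.
\bibitem[Dong and Shen(2018)]{DS} Dong, Y. and S. Shen (2018): ``Testing for rank invariance or similarity in program evaluation,'' \emph{Review of Economics and Statistics}, 100, 78--85.
\bibitem[Frandsen and Lefgren(2018)]{FL} Frandsen, B. R. and L. J. Lefgren (2018): ``Testing rank similarity,'' \emph{Review of Economics and Statistics}, 100, 86--91.
\bibitem[Freund and Schapire(1999)]{FS} Freund, Y. and R. E. Schapire (1999): ``Adaptive game playing using multiplicative weights,'' \emph{Games and Economic Behavior}, 29, 79--103.
\bibitem[Garey and Johnson(1979)]{GJ} Garey, M. R. and D. S. Johnson (1979): \emph{Computers and Intractability}, W. H. Freeman.
\bibitem[Han and Xu(2025)]{HX} Han, S. and H. Xu (2025): ``On quantile treatment effects, rank similarity, and variation of instrumental variables,'' arXiv:2510.16681. Earlier version: arXiv:2311.15871.
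\bibitem[Imbens and Angrist(1994)]{IA} Imbens, G. W. and J. D. Angrist (1994): ``Identification and estimation of local average treatment effects,'' \emph{Econometrica}, 62, 467--475.
\bibitem[Kitagawa(2021)]{Kit} Kitagawa, T. (2021): ``The identification region of the potential outcome distributions under instrument independence,'' \emph{Journal of Econometrics}, 225, 231--253.
\bibitem[Marx(2020)]{Marx} Marx, P. (2020): ``Sharp bounds in the latent index selection model,'' arXiv:2012.02390.
\bibitem[Massart(1990)]{Mas} Massart, P. (1990): ``The tight constant in the Dvoretzky--Kiefer--Wolfowitz inequality,'' \emph{Annals of Probability}, 18, 1269--1283.
\bibitem[Mogstad et~al.(2018)]{MST} Mogstad, M., A. Santos, and A. Torgovitsky (2018): ``Using instrumental variables for inference about policy relevant treatment parameters,'' \emph{Econometrica}, 86, 1589--1619.
\bibitem[Navascu\'es and Wolfe(2020)]{NW} Navascu\'es, M. and E. Wolfe (2020): ``The inflation technique completely solves the causal compatibility problem,'' \emph{Journal of Causal Inference}, 8, 70--91.
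\bibitem[Pl\'avala(2026)]{Pla} Pl\'avala, M. (2026): ``Tomography shows that the de Finetti hierarchy is complete for global inequality constraints,'' arXiv:2612.05103.
\bibitem[Sherali and Adams(1990)]{SA} Sherali, H. D. and W. P. Adams (1990): ``A hierarchy of relaxations between the continuous and convex hull representations for zero-one programming problems,'' \emph{SIAM Journal on Discrete Mathematics}, 3, 411--430.
\bibitem[Tan et~al.(2026)]{TBS} Tan, J., J. Blanchet, and V. Syrgkanis (2026): ``Partial identification of policy-relevant treatment effects with instrumental variables via optimal transport,'' arXiv:2604.12263.
\bibitem[Vuong and Xu(2017)]{VX} Vuong, Q. and H. Xu (2017): ``Counterfactual mapping and individual treatment effects in nonseparable models with binary endogeneity,'' \emph{Quantitative Economics}, 8, 589--610.
\end{thebibliography}

\end{document}
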